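# Finite-Element Problems with Inapproximable Elements: Almost Linear Work under Small Treewidth and Bounded Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study positive definite systems of order $n$ with matrix $L+B$, where $L$ is a weighted Laplacian with $m$ nonzeros and $B$ is an arbitrary positive semidefinite matrix on $k$ of the unknowns. In a scalar elliptic finite-element problem, $B$ collects the elements that have no good diagonally dominant approximation. We are given an ordering of the graph of $B$ alone, with an elimination tree of height $h$. We also assume that $L+B$ supports, within a known factor $\rho$, the edges of that graph, weighted by the largest diagonal entry of $L$ in their component. Our randomized solver then needs $\tilde O(m+kh^2)$ arithmetic operations for setup and $(m+\sqrt\rho\,kh)\,n^{o(1)}$ per digit of accuracy. For bounded $\rho$ and small treewidth this is almost linear, however ill conditioned $B$ is, even if $k=n$ and the graph of $L+B$ has no small separators. A variant covers linear elements on graded, well-spaced tetrahedral meshes with a bounded number of Lipschitz materials of arbitrary contrast. There, slivers and anisotropic elements affect the work bound only through their graph. Removing the dependence on $\rho$ would solve all bounded-degree least-squares problems in almost linear time.

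**Key words.** preconditioning, finite elements, support preconditioners, elimination trees, treewidth

**AMS subject classifications.** 65F08, 65F50, 65N22, 65Y20

## 1. Introduction

Two kinds of sparse positive definite systems have fast solvers for unrelated reasons. Laplacians are easy because of their entries, on any graph. Matrices of small treewidth are easy because of their graph, with any entries. Finite-element problems with ill-conditioned elements lead to sums of the two kinds, and such a sum usually has neither property.

Consider a discretization of $\nabla\cdot(\theta\nabla u)=-f$ with stiffness matrix $\sum_eK_e$. Boman, Hendrickson, and Vavasis [5] showed that $K_e$ is spectrally close to a Laplacian when the element is well shaped and $\theta$ is nearly isotropic and nearly constant on it. If every element is of this kind, a Laplacian solver [23] gives nearly linear work. Their bound degrades with the quality of the worst element.

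Avron, Chen, Shklarski, and Toledo [1] proposed to set the bad elements aside. They replace the approximable elements by a Laplacian $L$ and keep the sum $B$ of the others, which gives

$$K=L+B. \tag{1.1}$$

They then sparsify $L$, add $B$, and factor the result. The fill in this factorization is not controlled, and they name a better use of the splitting as probably their most important open problem [1, §8]. The difficulty is that even the union of two trees can have large separators.

We show that, under a coupling condition, the two graphs never have to be factored together. The only large matrix that we factor exactly is $B$ plus a diagonal.

Let $G_c$ be the connected components of the graph of $B$, and let $d_c$ be the largest diagonal entry of $L$ on $G_c$. The condition is

$$\sum_c d_c\sum_{ij\in G_c}(x_i-x_j)^2\le\rho\,x^TKx\qquad\text{for all }x. \tag{1.2}$$

It holds with bounded $\rho$ if, for example, the bad elements have bounded size and their weakest nonconstant modes are not much softer than $d_c$. It places no upper bound on $B$, and no restriction on the weights of $L$ away from the bad elements.

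Suppose that the graph of $B$ has $k$ vertices and an elimination tree of height $h$. Under (1.2), the setup costs $\tilde O(m+kh^2)$ and each digit costs $\tilde O(m)+\sqrt\rho\,kh\,2^{O(\sqrt{\log n})}$ (Theorem 6.2). Treewidth $w$ allows $h=O(w\log k)$ [4]. For bounded $\rho$, these are the usual costs $kw^2$ and $kw$ of a direct solver for $B$ alone, plus those of a Laplacian solver, up to factors $n^{o(1)}$.

Our second result replaces (1.2) by geometric assumptions (Theorem 7.3). The mesh is tetrahedral and well spaced, and there are boundedly many Lipschitz materials, whose conductivity levels are arbitrary. If the range of mesh sizes is polynomial, the work is $n^{1+o(1)}$ when the bad elements form any number of disjoint thin fibers, of any length and shape. It is also $n^{1+o(1)}$ when they form a thin shell on $O(n^{2/3})$ vertices, the kind of configuration tested in [1, §7.6].

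We know of no earlier bound of this kind. Treating $B$ as a low-rank perturbation costs up to $k$ extra iterations [2]. Sparsifying the Schur complement of $L$ [7] and then applying a general sparse solver, such as Kelner's recent one [11], gives a bound quadratic in $k$. Nested dissection of a whole three-dimensional mesh costs $O(n^2)$ with classical arithmetic [18]. Kyng et al. [13] combine it with support theory, but for well-shaped trusses and with superlinear work. The solver of Jambulapati et al. [10] needs the whole matrix to be close to a Laplacian.

Robust multigrid theory for nearly singular problems [16] requires the null space of the stiff term to decompose among the subspaces of the method. Budiša et al. [6] verify this for a class of coupling terms and prove two-level convergence. Block preconditioners for embedded fibers have also been developed [8]. We assume nothing about the null space of $B$.

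The idea is to connect $B$ to $L$ through springs and eliminate the unknowns of $B$. What remains of $B$ is a dense matrix $Q$ that is no stiffer than the springs. We aggregate the unknowns along a tree that is compatible with the elimination ordering. Aggregates of size $\ell$ cost a factor $\ell^2$ in condition number, and hence $\ell$ iterations. They also reduce the cost of multiplying by $Q$ by a factor $\ell$, and the two effects cancel.

Several ingredients are borrowed. Auxiliary unknowns appear in fictitious-space methods [21], support trees [9], and fretsaw extensions [22]. Nested Chebyshev iterations come from [3, 23], and scaling up the easy part of a matrix from level to level comes from Koutis, Miller, and Peng [12]. We use approximate Gaussian elimination [7, 14] as a black box. The new parts are the compression of $Q$, the recursion built on it, and its analysis on graded meshes.

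Section 2 collects the tools and section 3 constructs the aggregates. Section 4 detaches $B$, section 5 gives the recursion, and section 6 bounds the work. Section 7 treats finite-element problems. Section 8 examines the dependence on $\rho$, and section 9 lists open problems. All bounds count operations in exact arithmetic, and we report no experiments.

## 2. Auxiliary unknowns and approximate elimination

We identify a symmetric matrix with its quadratic form and write $A(x)=x^TAx$. A *Laplacian* is a symmetric matrix with nonpositive off-diagonal entries and nonnegative row sums. Its *size* is its order plus its number of nonzeros. The notation $\tilde O$ hides powers of $\log n$. An *approximate inverse* of a positive definite $A$ is a symmetric linear operator $Z$ with $\frac12A^{-1}\preceq Z\preceq A^{-1}$.

**Lemma 2.1.** *Let $A(x)$ and $\hat A(x,y)$ be positive definite, and suppose that*

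$$aA(x)\le\min_y\hat A(x,y)\le bA(x)$$

*for known $a,b>0$. Then an approximate inverse of $A$ can be applied using $O(\sqrt{b/a})$ applications of an approximate inverse of $\hat A$, multiplications by $A$, and vector operations.*

*Proof.* The $x$-block of $\hat A^{-1}$ is the inverse of the Schur complement $\min_y\hat A(x,y)$. Therefore, the $x$-block $Z_0$ of an approximate inverse of $\hat A$ lies between $A^{-1}/(2b)$ and $A^{-1}/a$. A scaled Chebyshev iteration gives a polynomial $g$ of degree $O(\sqrt{b/a})$ with $\lambda g(\lambda)\in[\frac12,1]$ on $[1/(2b),1/a]$. Take $Z=g(Z_0A)Z_0$. ∎

The next result is the approximate partial Cholesky factorization of Durfee et al. [7, §5], which builds on [14]. See also [17, §3].

**Theorem 2.2** ([7]). *Let $M(x,y)$ be a Laplacian of size $s\le n^{O(1)}$ whose $x$-block is positive definite. In $\tilde O(s)$ operations, and with failure probability at most $n^{-3}$, one can compute*

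$$\tilde M(x,y)=\|Ux+U'y\|^2+M'(y)\qquad\text{with}\qquad M\preceq\tilde M\preceq2M.$$

*Here $U$ is nonsingular and triangular up to permutations, $U$ and $U'$ have $\tilde O(s)$ nonzeros, and $M'$ is a Laplacian of size $\tilde O(\dim y)$.*

The cited statement concerns connected graphs and zero row sums. To obtain this version, represent the row sums by edges to a ground vertex and retain that vertex along with $y$. Every component then contains a retained vertex, because the $x$-block is definite. Apply the cited result to each component, rescale, and set the ground value to zero.

We use two consequences. First,

$$M'(y)=\min_x\tilde M(x,y)\ge\min_xM(x,y). \tag{2.1}$$

Second, let $Q(y)$ be a semidefinite form for which $M+Q$ is definite. The substitution $x\mapsto Ux+U'y$ makes $\tilde M+Q$ block diagonal. Hence $M'+Q$ is definite, and an approximate inverse of it gives one of $\tilde M+Q$ at an extra cost of $\tilde O(s)$.

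## 3. Aggregating the inapproximable unknowns

### 3.1. Defining the problem

Let $K=L+B$ be positive definite, of order at most $n$. Here $L$ is a Laplacian of size at most $m$, where $m\ge n$, and $B$ is positive semidefinite. Let $G$ be a graph on a set $\mathcal N$ of $k$ unknowns. We require that $B$ vanish outside $\mathcal N$ and that its off-diagonal nonzeros be edges of $G$. Put

$$d_i=L_{ii},\qquad\Gamma=\{i\in\mathcal N:d_i>0\},\qquad D(u)=\sum_{i\in\Gamma}d_iu_i^2 .$$

We call $\Gamma$ the *interface*. The rows of $L$ indexed by $\mathcal N\setminus\Gamma$ are zero.

An elimination ordering of $G$ is part of the input. Let $T_v$ be the component containing $v$ in the subgraph induced by $v$ and the vertices that precede it. These sets are the subtrees of the elimination forest [19].

For a component $G_c$ of $G$, let $k_c$ be its number of vertices. Its *height* $h_c$ is the largest number of sets $T_v$ that contain one vertex of $G_c$. Let $f_c$ be the number of structural nonzeros in its upper triangular Cholesky factor. Entry $(i,v)$ of that factor can be nonzero only if $i\in T_v$, so each row has at most $h_c$ nonzeros. Define

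$$\Phi=\sum_ck_ch_c,\qquad W=\sum_cf_ch_c .$$

With $h=\max_ch_c$, we have $\Phi\le kh$ and $\Phi\le W\le kh^2$.

### 3.2. Guides and the coupling number

**Lemma 3.1.** *The graph $G$ has a spanning forest $S$ in which every $T_v$ induces a connected subgraph. It can be found in nearly linear time.*

*Proof.* Insert the vertices in elimination order. On inserting $v$, add an edge of $G$ from $v$ to each existing tree that contains a neighbor of $v$. The trees always span the components of the subgraph inserted so far. In particular, just after $v$ is inserted, its tree spans $T_v$. ∎

**Definition 3.2.** Root the trees of $S$. A *guide* is a rooted forest together with a coloring of $\Gamma$, of one of two kinds.

- The *plain* guide is $S$ itself, with one color. We set $n_0=0$.
- An *anchored* guide starts from a rooted tree on $n_0\le n$ new nodes and makes each root of $S$ a child of one of them. It may use $p$ colors.

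In both cases, we replace each node with $q>2$ children by a path of $q-1$ copies and distribute the children so that no copy has more than two. The top copy keeps the name of the node. We call the resulting forest $F$.

We treat $p$ as a constant. Let $F_c$ be the set of copies of vertices of $G_c$. It consists of one node of $F$ and all its descendants, and $|F_c|\le2k_c$. With $\Psi=\Phi+n_0$, we have $|F|\le2(k+n_0)\le2\Psi$.

Deleting edges from $F$ breaks it into *pieces*. An *aggregate* is the set of interface vertices of one color in one piece, when this set is nonempty. For $X\subseteq\Gamma$, let

$$\operatorname{Var}_X(u)=\min_{\xi\in\mathbb R}\sum_{i\in X}d_i(u_i-\xi)^2 .$$

**Definition 3.3.** Let $\rho\ge1$. A guide has *coupling number at most $\rho$* if, for every $\ell$ and every decomposition of $F$ into pieces of at most $\ell$ nodes, the aggregates satisfy

$$\sum_X\operatorname{Var}_X(x)\le\rho\,\ell^2K(x)\qquad\text{for all }x.$$

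From here through Theorem 6.1, we fix a guide and a known bound $\rho$.

### 3.3. Nested aggregates

Fix an integer $r\ge2$, and let $J$ be the least positive integer with $r^J>|F|$.

**Lemma 3.4.** *In $O(J|F|)$ operations one can find edge sets $\mathcal C_1\supseteq\dots\supseteq\mathcal C_J=\emptyset$ with the following properties. Deleting $\mathcal C_j$ leaves pieces of at most $2r^j$ nodes. The set $\mathcal C_j$ has at most $2|F|/r^j$ edges, and at most $4k_c/r^j$ of them lie inside $F_c$.*

*Proof.* Traverse $F$ from the leaves upward. Cut the edge above a nonroot node if that node and the descendants still attached to it number at least $r^j$. Every piece then has at most $1+2(r^j-1)$ nodes.

Charge each cut edge to the piece below it, which has at least $r^j$ nodes. An edge inside $F_c$ is charged to a piece inside $F_c$. Thus, there are at most $|F|/r^j$ cuts in all, and at most $2k_c/r^j$ inside $F_c$.

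Let $\mathcal C_j$ be the union of the cuts made for the exponents $j,\dots,J$. Taking this union only refines the pieces, and it at most doubles the bounds on the number of cuts. ∎

The aggregates defined by $\mathcal C_j$ form *level $j$*. Level $0$ consists of the singletons of $\Gamma$. These partitions are nested. Write

$$V_j(u)=\sum_{X\text{ of level }j}\operatorname{Var}_X(u),\qquad\sigma_j=4J\rho\,r^{2j}.$$

The function $\sqrt{V_j}$ is a seminorm and $V_j\preceq D$. By Definition 3.3,

$$\sum_{j=1}^JV_j/\sigma_j\preceq K. \tag{3.1}$$

With the plain guide, an aggregate of level $j\ge1$ is *finished* if its tree contains no edge of $\mathcal C_j$. It then equals $\Gamma\cap G_c$ for some $c$, and it stays finished on all later levels. With an anchored guide, no aggregate is finished. Aggregates that are not finished are *active*.

For $j\ge1$, there are at most $p(2|\mathcal C_j|+1)$ active aggregates. On every level, including level $0$, their number is therefore

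$$N_j=O(1+\Psi/r^j). \tag{3.2}$$

If $x$ is indexed by some of the aggregates of one level, then $\bar x\in\mathbb R^\Gamma$ denotes the vector that equals $x_X$ on each such aggregate $X$ and is zero elsewhere.

## 4. Detaching the inapproximable elements

Pad $D$ with zeros to a matrix on $\mathcal N$. The matrix $B+D$ is definite, because a null vector would be supported on $\mathcal N\setminus\Gamma$ and would be annihilated by both $B$ and $L$. Let $B+D=R^TR$ be its Cholesky factorization in the given ordering. Completing the square gives

$$B(x)+D(x-u)=\|Rx-R^{-T}Du\|^2+Q(u),\qquad Q=D-DR^{-1}R^{-T}D. \tag{4.1}$$

We regard $Q$ as a form on $\mathbb R^\Gamma$. It is block diagonal, with one block for each component of $G$. Since $Q(u)$ is the minimum over $x$ of the left side of (4.1),

$$0\preceq Q\preceq D. \tag{4.2}$$

This bound holds however large $B$ is.

For $x$ indexed by the active aggregates of level $j$, put $Q_j(x)=Q(\bar x)$. For a finished aggregate $X$, put $q_X=Q(\mathbf 1_X)\ge0$. The matrices $Q_j$ may be dense, but they become cheaper to apply at the same rate at which the aggregates grow.

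**Lemma 4.1.** *In $O(W+J\Psi)$ operations one can compute $R$, all the numbers $q_X$, and representations that allow a multiplication by $Q_j$ in $O(1+\Psi/r^j)$ operations.*

*Proof.* Let $z_v$ be column $v$ of $R^{-1}$. It vanishes after position $v$. Up to that position, it is a multiple of the last column of the inverse of the corresponding leading submatrix of $B+D$. That submatrix is block diagonal over the components of its graph, so $z_v$ is supported on $T_v$.

Rows of $R$ in $G_c$ have at most $h_c$ nonzeros, so the factorization costs $O(W)$. Back substitution for $z_v$ reads only the rows in $T_v$. Each row is read for at most h_c columns, so computing all the $z_v$ also costs $O(W)$. By (4.1),

$$Q(u)=D(u)-\sum_v(z_v^TDu)^2 .$$

The $z_v$ have at most $\Phi$ nonzeros in total, which settles the case $j=0$.

Now let $j\ge1$. By Lemma 3.1, the copies of the vertices of $T_v$ form a connected subtree of $F$. Let $t_v$ be the number of edges of $\mathcal C_j$ in this subtree. Then $T_v$ meets at most $t_v+1$ pieces, and the linear function $x\mapsto z_v^TD\bar x$ has at most $p(t_v+1)$ nonzero coefficients. An edge inside $F_c$ belongs to at most $h_c$ of these subtrees. Lemma 3.4 therefore gives

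$$\sum_vt_v\le\sum_ch_c\,\frac{4k_c}{r^j}=\frac{4\Phi}{r^j}.$$

We store the linear functions with $t_v\ge1$ individually. Together they have at most $8p\Phi/r^j$ coefficients. A function with $t_v=0$ involves only one piece. We subtract the squares of all such functions from $D(\bar x)$ in advance. The result is block diagonal with blocks of order at most $p$, so it has $O(N_j)$ nonzeros.

The cost of a multiplication now follows from (3.2). One pass over the $z_v$ builds the representation of a level and its numbers $q_X$. ∎

The next lemma reduces $K$ to a system on the interface. It also builds (3.1) into the Laplacian part of that system, which is the part that we later scale up.

**Lemma 4.2.** *In $\tilde O(m+k)$ further operations one can construct a Laplacian $L_0$ on $\Gamma$, of size $\tilde O(k)$, such that $A_0=L_0+Q$ is definite and*

$$V_j\preceq\sigma_jL_0\qquad(1\le j\le J). \tag{4.3}$$

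*An approximate inverse of $K$ can be applied using $O(1)$ applications of an approximate inverse of $A_0$ and $\tilde O(m+\Phi)$ other operations.*

*Proof.* Let $x_O$ be the unknowns outside $\mathcal N$, so that $L$ is a form in $(x_O,x_\Gamma)$. Introduce a second copy $u$ of the interface unknowns, and an unknown $\xi_{j,X}$ for each aggregate $X$ of each level $j\ge1$. Define

$$M(x_O,\xi,u)=L(x_O,u)+\sum_{j=1}^J\frac1{\sigma_j}\sum_{X\text{ of level }j}\ \sum_{i\in X}d_i(u_i-\xi_{j,X})^2,$$

$$\hat K=M(x_O,\xi,u)+D(x_\Gamma-u)+B(x_{\mathcal N}).$$

The form $M$ is a Laplacian of size $O(m+Jk)$, and $J=O(\log n)$.

Taking $u=x_\Gamma$ and using (3.1) gives $\min_{u,\xi}\hat K\le2K(x)$. In the other direction, a Laplacian is bounded by twice its diagonal, so

$$L(x_O,x_\Gamma)\le2L(x_O,u)+2L(0,x_\Gamma-u)\le2L(x_O,u)+4D(x_\Gamma-u).$$

Hence $K(x)\le4\hat K$. If $\hat K$ vanishes, then $x=0$, which forces $u=0$ and then $\xi=0$. Thus $\hat K$ is definite, and so is the $(x_O,\xi)$-block of $M$.

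Apply Theorem 2.2 to $M$, retaining $u$, and let $L_0=M'$. Inequality (2.1) gives (4.3). After $M$ is replaced by $\tilde M$, the minimum of $\hat K$ over $(u,\xi)$ lies between $K/4$ and $4K$. By (4.1), the modified form is

$$\|U(x_O,\xi)+U'u\|^2+\|Rx_{\mathcal N}-R^{-T}Du\|^2+A_0(u).$$

So $A_0$ is definite, and triangular solves with $U$, $R$, and their transposes turn an approximate inverse of $A_0$ into one of this form. Lemma 2.1 completes the proof, since multiplying by $K$ costs $O(m+\Phi)$. ∎

## 5. Recursive aggregation

We construct definite matrices $A_j=L_j+Q_j$ on the active aggregates, where $L_j$ is a Laplacian of size $\tilde O(N_j)$. Put

$$\gamma_0=\sigma_1,\qquad\gamma_j=r^2\quad(j\ge1).$$

We maintain the inequalities

$$V_i(\bar x)\le\bigl(\gamma_jr^{2(i-j-1)}+2\bigr)L_j(x)\qquad(j<i\le J). \tag{5.1}$$

For $j=0$ they follow from (4.3). If a level has no active aggregates, the construction ends there.

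**Lemma 5.1.** *Let $j<J$, and suppose that $A_j$ is definite and (5.1) holds. In $\tilde O(N_j)$ operations one can construct $L_{j+1}$ so that $A_{j+1}$ is definite and (5.1) holds for $j+1$. An approximate inverse of $A_j$ can be applied in $O(\sqrt{\gamma_j})$ steps. Each step consists of one application of an approximate inverse of $A_{j+1}$ and $\tilde O(\Psi/r^j)$ other operations.*

*Proof.* Let $y$ be indexed by the aggregates of level $j+1$ that are unions of active aggregates of level $j$. Write $y=(y',y'')$, where $y'$ belongs to the active ones and $y''$ to those that have just become finished. Define

$$M_j(x,y)=\gamma_jL_j(x)+D(\bar x-\bar y)+\sum_Xq_X(y''_X)^2 .$$

The middle term joins each active aggregate $X$ of level $j$ to its parent by an edge of weight $\sum_{i\in X}d_i$. So $M_j$ is a Laplacian of size $\tilde O(N_j)$. Because $Q$ is block diagonal over the components of $G$,

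$$\hat A_j(x,y):=M_j(x,y)+Q_{j+1}(y')=\gamma_jL_j(x)+D(\bar x-\bar y)+Q(\bar y).$$

We first compare $\hat A_j$ with $A_j$. By (4.2), $Q(\bar x)\le2Q(\bar y)+2D(\bar x-\bar y)$. Hence $A_j(x)\le2\hat A_j(x,y)$ for every $y$. If $\hat A_j$ vanishes, then $x=0$ and so $y=0$. Thus $\hat A_j$ is definite.

For the upper bound, let $y$ consist of the $d$-weighted means of $\bar x$. Then (5.1) gives

$$D(\bar x-\bar y)=V_{j+1}(\bar x)\le(\gamma_j+2)L_j(x)\le2\gamma_jL_j(x).$$

Also $Q(\bar y)\le2Q(\bar x)+2D(\bar x-\bar y)$, so $\hat A_j(x,y)\le7\gamma_jL_j(x)+2Q_j(x)$. Therefore,

$$\tfrac12A_j(x)\le\min_y\hat A_j(x,y)\le7\gamma_jA_j(x). \tag{5.2}$$

The $(x,y'')$-block of $M_j$ is a principal submatrix of $\hat A_j$, so it is definite. Apply Theorem 2.2 to $M_j$, retaining $y'$, and let $L_{j+1}=M_j'$. The form $\tilde M_j+Q_{j+1}$ satisfies (5.2) with $14$ in place of $7$. By the discussion after Theorem 2.2, $A_{j+1}$ is definite, and an approximate inverse of it gives one of $\tilde M_j+Q_{j+1}$.

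Lemma 2.1 now gives the number of steps. Their cost follows from (3.2) and Lemma 4.1, because $r^j\le2\Psi$ for $j<J$.

It remains to verify (5.1) for $j+1$. Let $i>j+1$, and let $a=\gamma_jr^{2(i-j-1)}+2$. Finished aggregates contribute nothing to $V_i$, so $V_i(\overline{y'})=V_i(\bar y)$. For every $x$ and $y''$, the triangle and Cauchy–Schwarz inequalities give

$$V_i(\bar y)\le\Bigl(\sqrt{aL_j(x)}+\sqrt{D(\bar x-\bar y)}\Bigr)^2\le\Bigl(\frac a{\gamma_j}+1\Bigr)M_j(x,y).$$

Minimize over $(x,y'')$ and use (2.1). Since

$$a/\gamma_j+1\le r^{2(i-j-1)}+2=\gamma_{j+1}r^{2(i-j-2)}+2,$$

we obtain (5.1) for $j+1$. ∎

The last step uses only the lower bound (2.1). This is why the errors of approximate elimination do not accumulate in (5.1).

## 6. Asymptotic complexity

To *solve* $Kx=b$ to accuracy $\epsilon\le\frac12$ means to find $x$ with $\|x-K^{-1}b\|_K\le\epsilon\|K^{-1}b\|_K$.

**Theorem 6.1.** *Let $K=L+B$ and an ordering of $G$ be as in section 3.1. Suppose that we are given a guide with a bounded number of colors and a bound $\rho$ on its coupling number. There is a randomized setup that takes $\tilde O(m+W)$ operations and succeeds with probability at least $1-1/n$. After a successful setup, every system $Kx=b$ can be solved to accuracy $\epsilon$ in*

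$$\Bigl(\tilde O(m)+\sqrt\rho\,(\Phi+n_0)\,2^{O(\sqrt{\log n})}\Bigr)\log\frac1\epsilon$$

*operations.*

*Proof.* Take $r=2^{\lceil\sqrt{\log_2n}\rceil}$. Since $|F|\le4n$, we have $J=O(\sqrt{\log n})$. The setup consists of Lemmas 3.4, 4.1, and 4.2 and at most $J$ applications of Lemma 5.1. It calls Theorem 2.2 at most $J+1$ times. This gives its cost and its probability of success.

Let $\tau_j$ be the cost of applying the approximate inverse of $A_j$. The matrix $A_J$ has order at most $p$, so $\tau_J=O(1)$. By Lemma 5.1, there is an absolute constant $C\ge1$ such that

$$\tau_j\le C\sqrt{\gamma_j}\,\bigl(\tilde O(\Psi/r^j)+\tau_{j+1}\bigr).$$

We have $\sqrt{\gamma_0\cdots\gamma_j}=\sqrt{\sigma_1}\,r^j$ and $\sqrt{\sigma_1}=2r\sqrt{J\rho}$. Therefore,

$$\tau_0\le\sum_{j<J}C^{j+1}\sqrt{\sigma_1}\,r^j\,\tilde O(\Psi/r^j)\le C^Jr\sqrt\rho\;\tilde O(\Psi)=\sqrt\rho\,\Psi\,2^{O(\sqrt{\log n})}.$$

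Lemma 4.2 gives an approximate inverse $Z$ of $K$. Each step $x\leftarrow x+Z(b-Kx)$ at least halves the error in the $K$-norm. ∎

**Theorem 6.2.** *Let $K=L+B$ and an ordering of $G$ be as in section 3.1, and suppose that (1.2) holds with a known $\rho\ge1$. After a randomized setup of $\tilde O(m+W)$ operations, which succeeds with probability at least $1-1/n$, each solve to accuracy $\epsilon$ takes*

$$\Bigl(\tilde O(m)+\sqrt\rho\,\Phi\,2^{O(\sqrt{\log n})}\Bigr)\log\frac1\epsilon$$

*operations. Here $W\le kh^2$ and $\Phi\le kh$.*

*Proof.* Use the plain guide. When copies are identified, a piece of at most $\ell$ nodes becomes a subtree $Y$ of $S$ with at most $\ell$ vertices. Different pieces give edge-disjoint subtrees. If $X$ is the aggregate of a piece in $F_c$, then

$$\operatorname{Var}_X(x)\le d_c\,\ell\max_{i,j\in Y}(x_i-x_j)^2\le d_c\,\ell^2\sum_{ij\text{ an edge of }Y}(x_i-x_j)^2 .$$

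Summing over the pieces and using (1.2) shows that the coupling number is at most $\rho$. Apply Theorem 6.1. ∎

Standard orderings [4, 18] give the following values. In the last two rows, $G$ has bounded degree and the separator bound applies to every subgraph with $s$ vertices.

| Graph of $B$ | $\Phi$ | $W$ |
|---|---|---|
| treewidth $w\ge1$ | $O(kw\log k)$ | $O(kw^2\log^2k)$ |
| separators of size $O(s^{1/2})$ | $O(k^{3/2})$ | $O(k^{3/2}\log k)$ |
| separators of size $O(s^{2/3})$ | $O(k^{5/3})$ | $O(k^2)$ |

In each row, $W$ is within logarithmic factors of the classical bound for factoring a matrix with graph $G$.

*Example 6.3.* Let $L$ be the seven-point Dirichlet Laplacian on a cubic grid with $n$ vertices. Partition the vertices into grid paths in any way. Along each path, let

$$B(x)=\sum_i(a_ix_{i-1}+b_ix_i+c_ix_{i+1})^2$$

with arbitrary coefficients. Terms of this form dominate the element matrices of flat triangles [1, Example 2.14]. If all $a_ic_i\ne0$, a null vector of $B$ that vanishes at two consecutive vertices vanishes on the whole path. So on long paths the null space has no local basis.

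The Laplacian of $G$ is at most five times the Laplacian of the paths, and $d_c=6$. Thus (1.2) holds with $\rho=30$. Repeated bisection of the paths gives $h=O(\log n)$, so the total work is $n^{1+o(1)}\log(1/\epsilon)$.

## 7. Finite-element problems

### 7.1. A condition on the element matrices

Consider a definite stiffness matrix assembled from semidefinite element matrices of order at most $\nu$. Assume that, before Dirichlet unknowns are removed, the null space of each element matrix consists of the constants.

As in [1], call an element *approximable* if we have a Laplacian $L_e$ with $L_e\preceq K_e\preceq tL_e$, for a chosen threshold $t$. Let $L$ be the sum of these $L_e$, and let $B$ be the sum of the other element matrices. Let $G$ join the unknowns that share an inapproximable element.

**Corollary 7.1.** *Suppose that the smallest nonzero eigenvalue of every inapproximable element in $G_c$ is at least $d_c/\chi$, for a known $\chi\ge1$. Then the stiffness system can be solved within the bounds of Theorem 6.2 with $\rho=\nu\chi$, and with an extra factor $O(\sqrt t)$ in the cost of a solve. Here $m$ also bounds the size of the stiffness matrix.*

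*Proof.* On an element of order $n_e$, the projector orthogonal to the constants is $1/n_e$ times the Laplacian of a clique. An inapproximable element in $G_c$ therefore dominates $d_c/(\nu\chi)$ times that Laplacian. Summing gives (1.2). The stiffness matrix lies between $L+B$ and $t(L+B)$, so Lemma 2.1 applies, with no auxiliary unknowns. ∎

### 7.2. Graded meshes and jumping coefficients

The hypothesis of Corollary 7.1 can fail for slivers, which have very small eigenvalues as well as very large ones. It can also fail when a fiber crosses a material interface or runs from a fine region of the mesh into a coarse one. Anchored guides handle these cases.

Consider linear elements on a conforming tetrahedral mesh of a connected domain $\Omega\subset\mathbb R^3$, with $n$ vertices. Let $\delta_i$ be the length of the longest edge at vertex $i$, and put

$$\Lambda=\log\bigl(n\max_i\delta_i/\min_i\delta_i\bigr).$$

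Fix $\beta\ge1$. We make three assumptions.

1. The mesh is *well spaced*: every other vertex is at distance at least $\delta_i/\beta$ from vertex $i$.
2. There are disjoint subdomains $\Omega_1,\dots,\Omega_p$, each a union of elements. Every $v\in H^1(\Omega_a)$ has an extension $\tilde v\in H^1_{\rm loc}(\mathbb R^3)$ with $\int_{\mathbb R^3}|\nabla\tilde v|^2\le\beta\int_{\Omega_a}|\nabla v|^2$.
3. The conductivity is positive semidefinite everywhere and satisfies $\theta\succeq\alpha_aI$ on $\Omega_a$, for given numbers $\alpha_a>0$. The stiffness matrix is definite once the Dirichlet unknowns are removed.

Assumption 1 allows grading and slivers. Delaunay triangulations with a bounded radius–edge ratio are the standard example [20]. It implies that degrees are bounded, because the neighbors of $i$ lie within distance $\delta_i$ of it and are at least $\delta_i/\beta^2$ apart.

Every bounded connected Lipschitz domain satisfies assumption 2 for some $\beta$, by the extension theorem [24] and the Poincaré inequality. The subdomains need not cover $\Omega$.

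Call an element $e$ *fat* if its volume is at least $\operatorname{diam}(e)^3/\beta$. Call it *regular* if it is fat, lies in some $\Omega_a$, and has $\theta\preceq\beta\alpha_aI$. Let $G$ be the graph of the irregular elements, restricted to the unknowns.

**Lemma 7.2.** *In a well-spaced mesh, let $Y_1,Y_2,\dots$ be connected sets of at most $\ell$ vertices, with no vertex in more than $\mu$ of them. Let $X_b\subseteq Y_b$ be disjoint sets, and let $v\in H^1_{\rm loc}(\mathbb R^3)$. Suppose that each $i\in\bigcup_bX_b$ is a vertex of a fat element $e_i$ on which $v$ is affine, with value $v_i$ at $i$. Then*

$$\sum_b\min_\xi\sum_{i\in X_b}\delta_i(v_i-\xi)^2\le C\Lambda\,\ell^2\int_{\mathbb R^3}|\nabla v|^2,$$

*where $C$ depends only on $\beta$ and $\mu$.*

*Proof.* For each $Y_b$, choose a power of two $s$ with $s/2<\sum_{i\in Y_b}\delta_i\le s$. Assign $Y_b$ to a dyadic cube $\omega$ of side $s$ that contains one of its vertices. Let $3\omega$ be the concentric cube of side $3s$. Following a simple path in $Y_b$ from that vertex shows that the ball of radius $\delta_i$ around every $i\in Y_b$ lies in $3\omega$. So do the elements $e_i$.

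We first count the sets assigned to one cube $\omega$. By Hölder's inequality, each of them satisfies

$$\sum_{i\in Y_b}\delta_i^3\ge\ell^{-2}\Bigl(\sum_{i\in Y_b}\delta_i\Bigr)^3\ge\frac{s^3}{8\ell^2}.$$

The open balls of radius $\delta_i/(2\beta)$ around the vertices of these sets are disjoint and lie in $3\omega$. Each vertex is counted at most $\mu$ times. Comparing volumes shows that at most $C\ell^2$ sets are assigned to $\omega$. Hence the union $X_\omega$ of their subsets $X_b$ has at most $C\ell^3$ vertices.

Let $\xi$ be the mean of $v$ on $3\omega$. The element $e_i$ has volume at least $\delta_i^3/\beta^4$, and $v-\xi$ is affine on it. Therefore,

$$\delta_i^3|v_i-\xi|^6\le C\int_{e_i}|v-\xi|^6 .$$

An element serves at most four vertices. Hölder's inequality and the scale-invariant Sobolev–Poincaré inequality on a cube now give

$$\sum_{i\in X_\omega}\delta_i(v_i-\xi)^2\le|X_\omega|^{2/3}\Bigl(\sum_{i\in X_\omega}\delta_i^3|v_i-\xi|^6\Bigr)^{1/3}\le C\ell^2\|v-\xi\|_{L^6(3\omega)}^2\le C\ell^2\int_{3\omega}|\nabla v|^2 .$$

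For each $s$, almost every point lies in at most $27$ of the cubes $3\omega$. Only $O(\Lambda)$ values of $s$ occur. Summing over the cubes proves the lemma. ∎

**Theorem 7.3.** *Suppose that assumptions 1–3 hold with known $\beta$, and that an ordering of the graph $G$ of the irregular elements is given. After a randomized setup of $\tilde O(n+W)$ operations, which succeeds with probability at least $1-1/n$, the stiffness system can be solved to accuracy $\epsilon$ in*

$$\sqrt\Lambda\,(n+\Phi)\,2^{O(\sqrt{\log n})}\log\frac1\epsilon$$

*operations. The constants depend only on $\beta$ and $p$. In particular, they do not depend on the $\alpha_a$ or on the condition numbers of the irregular elements.*

*Proof.* For a regular element $e\subset\Omega_a$, let $L_e$ be $\alpha_a\operatorname{diam}(e)$ times the Laplacian of the clique on its vertices. Mapping $e$ to a reference element shows that $L_e$ and $K_e$ are equivalent, with constants that depend only on $\beta$.

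Let $L$ be the sum of the $L_e$ and $B$ the sum of the irregular element matrices, with the Dirichlet unknowns removed. Then $K=L+B$ is equivalent to the stiffness matrix, and $m=O(n)$. By Lemma 2.1, it suffices to build an approximate inverse of $K$.

We use an anchored guide. Its new nodes form a spanning tree of the whole mesh. Each root of $S$ becomes a child of the new node at the same mesh vertex. Adjacent nodes of $F$ then sit at equal or adjacent mesh vertices. Since degrees are bounded, each vertex carries a bounded number of nodes. So the pieces of any decomposition of $F$ project to connected vertex sets with bounded overlap.

Every interface vertex $i$ belongs to a regular element. Among these elements, choose $e_i\subset\Omega_a$ with the largest $\alpha_a$, and give $i$ the color $a$. Then $d_i\le C\alpha_a\delta_i$.

Let $u$ be the finite-element function with nodal values $x$, and suppose that the pieces have at most $\ell$ nodes. For each $a$, apply Lemma 7.2 to the aggregates of color $a$ and the extension of $u|_{\Omega_a}$. We obtain

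$$\sum_X\operatorname{Var}_X(x)\le C\Lambda\ell^2\sum_a\alpha_a\int_{\Omega_a}|\nabla u|^2\le C\Lambda\ell^2\int_\Omega\nabla u^T\theta\,\nabla u\le C'\Lambda\ell^2K(x).$$

The coupling number is therefore $O(\Lambda)$, and the construction of Theorem 6.1 applies with $n_0=n$. ∎

Suppose that the range of mesh sizes is polynomial in $n$, and use the orderings in the table of section 6. The total work is then $n^{1+o(1)}\log(1/\epsilon)$ when $G$ has treewidth $n^{o(1)}$, for any $k$. The same holds when $G$ has square-root separators and $k=O(n^{2/3})$.

### 7.3. Structures embedded in an elastic body

Colors can also distinguish the components of a vector field. Consider a well-spaced mesh of fat elements on a domain $\Omega$ that has the extension property of assumption 2. Let $K_0$ be a stiffness matrix for piecewise linear displacements with

$$\beta^{-1}\int_\Omega|\nabla u|^2\le K_0(u)\le\beta\int_\Omega|\nabla u|^2 .$$

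By Korn's inequality, this holds for a clamped compressible body whose moduli are bounded above and below.

Let $B$ be any positive semidefinite matrix in the displacements and possibly in further unknowns, such as the rotations of embedded beams. Assume that each mesh vertex carries at most $\beta$ further unknowns, and that $B$ couples only unknowns at equal or adjacent vertices.

**Corollary 7.4.** *Under these assumptions, if $K_0+B$ is definite, it can be solved within the bounds of Theorem 7.3, where $G$ is the graph of $B$.*

*Proof.* The matrix $K_0$ is equivalent to a Laplacian $L$ made of three copies of the scalar Laplacian in the preceding proof, with $\alpha_a=1$. The further unknowns have $d_i=0$, so they are not in the interface. Anchor the guide as before, and color each interface unknown by its coordinate direction. Lemma 7.2, applied to each displacement component, bounds the coupling number by $O(\Lambda)$. ∎

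## 8. The dependence on the coupling number

A hypothesis on the graph of $B$ alone does not make $L+B$ easier than a general sparse problem. The following reduction is in the spirit of Kyng and Zhang [15].

**Lemma 8.1.** *Let $H$ have at most $q$ nonzeros in each row and column, and rows of norm at most $1/2$. Suppose that $H^TH\succeq I/\kappa$. In linear time, one can construct a definite $K=L+B$ of size $O(q\operatorname{nnz}(H))$ that has $H^TH$ as a Schur complement. Its graph $G$ has height at most $q$, and it satisfies (1.2) with $\rho=2q+2q^2\kappa$.*

*Proof.* Let $u$ be the original unknowns. Introduce an unknown $v_{ai}$ for each nonzero $H_{ai}$, and let $H_a$ denote row $a$. Put

$$L=\sum_{a,i}(v_{ai}-u_i)^2,\qquad B=\sum_a\frac{\bigl(\sum_iH_{ai}v_{ai}\bigr)^2}{1-\|H_a\|^2}.$$

Minimizing the terms of row $a$ over its unknowns $v_{ai}$ gives $(H_au)^2$. Hence $\min_vK=\|Hu\|^2$, and $K$ is definite.

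The graph $G$ is a disjoint union of cliques of order at most $q$, and $d_c=1$. The left side of (1.2) is at most

$$q\sum_{a,i}v_{ai}^2\le2q\sum_{a,i}(v_{ai}-u_i)^2+2q^2\|u\|^2\le(2q+2q^2\kappa)\,K(u,v).\qquad∎$$

A solution of $K(u,v)^T=(b,0)^T$ to accuracy $\epsilon$ solves $H^THu=b$ to the same accuracy. So a version of Theorem 6.2 with no dependence on $\rho$ would solve all full-rank least-squares problems of bounded degree in almost linear time. Replacing $\sqrt\rho$ by a smaller power of $\rho$ would improve the exponent of $\kappa$ in the conjugate gradient bound for these problems. We know of no such algorithm.

## 9. Open problems

The factor $2^{O(\sqrt{\log n})}$ arises because the size of the levels falls exactly as fast as the number of visits to them grows. In three dimensions, aggregates that gather nearby fibers might shrink the levels faster and give polylogarithmic overhead.

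The cost of a solve is governed by $\Phi$, which bounds the number of nonzeros in $R^{-1}$. For a shell, this exceeds the number of nonzeros in $R$. We do not know whether the latter suffices, or whether the total work can match nested dissection of $B$ with fast matrix multiplication.

Finally, our analysis assumes exact arithmetic. The matrix $Q$ is stored as a difference of semidefinite matrices, which may cause cancellation. A practical implementation would need a rounding-error analysis, and perhaps a representation based on orthogonal transformations.
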